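# Sharp Convergence Conditions and Complexity of a Modified Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the modified conjugate gradient method of C. Li, with parameter $\mu\in(1/4,1)$ and its Armijo-type line search, is globally convergent. Consider objective functions that are bounded below and whose gradients have a constant multiple of a given concave function $\omega$ as modulus of continuity. The method gives $\liminf\|g_k\|=0$ on all of them if and only if $\mu>1/2$ and $\liminf_{t\to0}\omega(t)/t^{1/3}=0$. If $\mu>1/2$ and $\omega(t)=o(t^{1/3})$, then $\lim\|g_k\|=0$. No bounded level set is needed. For $\mu>1/2$ and Hölder exponent $\nu\in(1/3,1]$, the worst-case number of iterations has exact order $\varepsilon^{-4(1+\nu)/(3\nu-1)}$ when the Hölder constant and the initial gap are large enough. For $\mu\le1/2$ the method can fail on a strictly convex quadratic, so Li's theorem is false in that range. The positive results hold for a class of formulae of conjugate descent type. With a rescaled line search and a Lipschitz gradient, this class attains the optimal order $O(\varepsilon^{-2})$ without restarts or truncation.

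**Keywords:** *unconstrained optimization, conjugate gradient method, Armijo-type line search, global convergence, Hölder continuous gradient, worst-case complexity*

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable on $R^n$ with gradient $g$. A conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{2}$$

with $g_k=g(x_k)$. The Fletcher–Reeves [1], conjugate descent [2] and Dai–Yuan [3] formulae for $\beta_k$ share the numerator $\|g_k\|^2$, where $\|\cdot\|$ is the Euclidean norm. For these formulae the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2,\qquad c>0,\tag{3}$$

depends on the line search. Hager and Zhang [4] and Zhang, Zhou and Li [5] found directions for which it does not. The device of [4] was carried over to other formulae in [6, 7, 8]; see the survey [9]. In this line of work, C. Li [10] proposed

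$$\beta_k=\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}}-\mu\frac{\|g_k\|^2\,g_k^Td_{k-1}}{(g_{k-1}^Td_{k-1})^2},\qquad \frac14<\mu<1,\tag{4}$$

with backtracking on the condition

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^4.\tag{5}$$

We call this *Li's method*. The main theorem of [10] asserts that $\liminf\|g_k\|=0$ when the level set is bounded and $g$ is Lipschitz continuous near it.

Stronger conclusions are known for other methods. Li, Ni and Zhang [11] obtained convergence without Lipschitz continuity by truncating $\beta_k$ at a multiple of $\|g_k\|/\|d_{k-1}\|$. For Lipschitz gradients, Chan–Renous-Legoubin and Royer [12], Neumaier, Kimiaei and Azmi [13], and Mohammad et al. [14] proved $O(\varepsilon^{-2})$ bounds for restarted methods. In these works a safeguard controls the search direction. For unrestarted methods, Das Gupta et al. [15] obtained rates under strong convexity and exact line searches. We know of no sharp smoothness condition or sharp complexity bound for Li's method.

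We prove the following for functions that are bounded below.

* For $\mu>1/2$, Li's method gives $\lim\|g_k\|=0$ whenever the modulus of continuity of $g$ is $o(t^{1/3})$. Thus Lipschitz continuity is weakened, the level set may be unbounded, and the lower limit becomes a limit (Theorem 2).
* Both restrictions are sharp. For $\mu\le1/2$, which includes the value used in the experiments of [10], the method can fail on a strictly convex quadratic. For $\mu>1/2$ it can fail when $g$ is Hölder continuous with exponent $1/3$ (Theorems 5–7).
* For $\mu>1/2$ and Hölder exponent $\nu\in(1/3,1]$, the complexity is $O(\varepsilon^{-4(1+\nu)/(3\nu-1)})$, and the exponent is attained. In the Lipschitz case it equals $4$ (Theorems 3 and 6).
* For $\mu>1/2$ and Lipschitz $g$, dividing the last term of (5) by $\|g_k\|^2$ yields a uniform angle condition and an $O(\varepsilon^{-2})$ evaluation bound, with no safeguard (Theorem 4). This order is optimal among dimension-free bounds [16].

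Section 2 states the algorithm for a class of formulae containing (4). Section 3 proves the positive results for that class. Section 4 proves the negative results for Li's method.

## 2. Algorithm

For $k\ge1$ put

$$r_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \beta_k=\varphi(r_k)\,\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}.\tag{6}$$

Throughout, $\varphi:R\to R$ is continuous and, for some $c\in(0,1]$,

$$a(r):=1+r\varphi(r)\ge c\qquad\forall r\in R.\tag{7}$$

Formula (4) corresponds to $\varphi(r)=\mu r-1$. The choice $\varphi(r)=\mu r+1$ is the Hager–Zhang-type modification of the conjugate descent formula (see [6, 9]), which reduces to the Fletcher–Reeves formula under exact line searches. For $\mu>1/4$, both satisfy (7) with $c=1-1/(4\mu)$.

**Algorithm 1:**

Step 1. Choose $x_0\in R^n$, $\rho,\delta\in(0,1)$ and $\theta\in[0,4)$. Set $k=0$.

Step 2. Stop if $g_k=0$. Otherwise compute $d_k$ from (2) and (6).

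Step 3. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^4/\|g_k\|^\theta.\tag{8}$$

Step 4. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

Li's method is the case $\varphi(r)=\mu r-1$, $\theta=0$. We consider runs in which $g_k\ne0$; the finite bounds below also apply up to termination. Write

$$G_k=\|g_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad h_k=-g_k^Tu_k,\qquad w_k=\frac{G_k}{h_k},\qquad m(r)=\frac{\varphi(r)}{a(r)},$$

and let $a_0=1$ and $a_k=a(r_k)$. Thus $w_k\geq 1$ is the secant of the angle between $d_k$ and $-g_k$. The identity (10) below extends the recursion used by Dai and Yuan [3], in which $m\equiv1$.

**Theorem 1.** *For any step sizes and all $k\ge0$,*

$$g_k^Td_k=-a_kG_k^2\le-cG_k^2,\qquad \|d_k\|=a_kG_k^2/h_k,\tag{9}$$

$$\frac1{h_{k+1}^2}=\frac1{G_{k+1}^2}+m(r_{k+1})^2\left(\frac1{h_k^2}-\frac{r_{k+1}^2}{G_{k+1}^2}\right),\tag{10}$$

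*and the term in parentheses is nonnegative.*

**Proof.** Multiplying the formula for $d_k$ by $g_k^T$ gives (9) by induction. Let $v_k=d_k/(-g_k^Td_k)$. Then $\|v_k\|=1/h_k$, $g_{k+1}^Tv_k=-r_{k+1}$, and

$$v_{k+1}=-\frac{g_{k+1}}{a_{k+1}G_{k+1}^2}+m(r_{k+1})v_k.$$

The component of $v_{k+1}$ along $g_{k+1}$ has length $1/G_{k+1}$. Its orthogonal component is $m(r_{k+1})$ times that of $v_k$, whose squared length is the term in parentheses. ∎

In particular (3) holds, so Step 3 is well defined.

## 3. The Properties and the Global Convergence

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. For a modulus, $\omega(t)/t$ is nonincreasing. Let $\Omega=\{x:f(x)\le f(x_0)\}$.

**Assumption A:**

(1) $\Delta:=f(x_0)-\inf f<\infty$.

(2) There is a modulus $\omega$ such that $\|g(y)-g(x)\|\le\omega(\|y-x\|)$ for all $x\in\Omega$ and $y\in\operatorname{conv}\Omega$.

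The hypotheses of [10] imply Assumption A with $\omega(t)=Lt$ for some $L$. Indeed, $\Omega$ is then compact, the Lipschitz condition covers all $y$ within a fixed distance of $\Omega$, and $g$ is bounded on $\operatorname{conv}\Omega$.

**Assumption B:** $\varphi(1)>-1/2$.

For (4) this means $\mu>1/2$. For $\varphi(r)=\mu r+1$ it holds for every $\mu>1/4$. Both assumptions are in force throughout this section.

Assumption B is equivalent to $|m(1)|<1$. Fix $q_0\in(0,1)$ and $\eta\in(0,1/2]$ such that $|m(r)|\le q_0$ for $|r-1|\le\eta$. The function $m$ is bounded, since it is continuous and $|m(r)|=|1-1/a(r)|/|r|$ for $r\neq0$. Set

$$W=\frac4{1-q_0},\qquad q=1-\frac2W,\qquad M=\max\{1,\sup|m|\},\qquad A=\max\Big\{1,\max_{|r-1|\le\eta}a(r)\Big\}.$$

We also write

$$y_k=g_{k+1}-g_k,\qquad \xi_k=\frac{\|y_k\|}{h_k},\qquad t_k=\alpha_k\|d_k\|,\qquad \Gamma_k=\frac{\delta\|d_k\|^2}{G_k^\theta}=\frac{\delta a_k^2G_k^{4-\theta}}{h_k^2}.$$

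By (8), the decrease $D_k=f(x_k)-f(x_{k+1})$ satisfies

$$D_k\ge\Gamma_kt_k^2,\qquad \sum_kD_k\le\Delta.\tag{11}$$

Call step $k$ *short* if $\xi_k\le\eta$, and *long* otherwise. The first lemma shows that short steps improve a bad angle. It plays the role of Property (∗) of Gilbert and Nocedal [17], although here $\beta_k$ need not become small.

**Lemma 1.** *For every $k$ we have $|r_{k+1}-1|\le\xi_k$ and $w_{k+1}\le2M(1+\xi_k)w_k$. If step $k$ is short, then $a_{k+1}\le A$ and $w_{k+1}\le q\max\{w_k,W\}$.*

**Proof.** We have $r_{k+1}=1-y_k^Tu_k/h_k$ and $G_{k+1}/h_k\le w_k+\xi_k$. By (10),

$$w_{k+1}\le1+|m(r_{k+1})|(w_k+\xi_k).$$

This gives the general bound. For a short step it gives $w_{k+1}\le2+q_0w_k\le(2/W+q_0)\max\{w_k,W\}$, and $2/W+q_0=q$. ∎

**Lemma 2.** *(a) If $\omega(2h_k/\Gamma_k)\le\eta h_k$, then step $k$ is short.*

*(b) If $\alpha_k<1$, then $h_k\le\Gamma_kt_k/\rho+\omega(t_k/\rho)$.*

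**Proof.** If $t>0$ and $x_k+tu_k\in\Omega$, Assumption A gives

$$|f(x_k+tu_k)-f(x_k)+th_k|\le t\omega(t).\tag{12}$$

(a) By (11) and (12), $\Gamma_k\le h_k/t_k+\omega(t_k)/t_k$. Let $t=2h_k/\Gamma_k$. If $t_k>t$, the right side is less than $(1+\eta)h_k/t\le\Gamma_k$, which is impossible. Hence $t_k\le t$ and $\|y_k\|\le\omega(t)\le\eta h_k$.

(b) The trial step $\alpha_k/\rho$ was rejected. By continuity, some $t\in[t_k,t_k/\rho]$ satisfies $f(x_k+tu_k)=f(x_k)-\Gamma_kt^2$. This point lies in $\Omega$, so (12) gives $h_k\le\Gamma_kt+\omega(t)$. ∎

Given $\varepsilon>0$, put $\kappa=\delta c^2\varepsilon^{4-\theta}$. Then $\Gamma_k\ge\kappa/h_k^2$ whenever $G_k\ge\varepsilon$. Call $b>0$ *admissible* for $\varepsilon$ if

$$2MWb\le\varepsilon\quad\text{and}\quad\omega(\tau)\le\eta b,\qquad\text{where }\tau=16M^3b^3/\kappa.\tag{13}$$

The second condition says that $\omega(\tau)/\tau^{1/3}\le\eta(\kappa/16)^{1/3}/M$. This is where the exponent $1/3$ enters.

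**Lemma 3.** *Let $b$ be admissible for $\varepsilon$, and let $G_k\ge\varepsilon$.*

*(a) If $b\le h_k\le2Mb$, then step $k$ is short.*

*(b) If $h_k\ge b$ and step $k$ is long, then $D_k\ge(\xi_k/\eta)^2b^4/\kappa$.*

*(c) If $w_k\le W$ and $a_k\le A$, then $D_k\ge c_1\min\{\kappa,b^4/\kappa\}$, where $c_1=(\rho c/A)^2$.*

**Proof.** (a) We have $2h_k/\Gamma_k\le2h_k^3/\kappa\le\tau$ and $\omega(\tau)\le\eta h_k$. Apply Lemma 2(a).

For the other parts, note that $\omega(t)>\eta b$ forces $t>\tau$, and hence $\omega(t)/t\le\eta b/\tau$. Therefore

$$\omega(t)>\eta b\quad\Longrightarrow\quad t\ge\frac{b^2\omega(t)}{\eta\kappa}.\tag{14}$$

(b) Since $\omega(t_k)\ge\xi_kh_k>\eta b$, (14) gives $t_k\ge b^2\xi_kh_k/(\eta\kappa)$. Now use $D_k\ge\kappa t_k^2/h_k^2$.

(c) If $\alpha_k=1$, then $D_k\ge\delta c^4G_k^{4-\theta}\ge c^2\kappa$. Otherwise one of the two terms in Lemma 2(b) is at least $h_k/2$.

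If $\Gamma_kt_k/\rho\ge h_k/2$, then, using $\varepsilon/W\ge2b$,

$$D_k\ge\frac{\rho^2h_k^2}{4\Gamma_k}=\frac{\rho^2G_k^\theta}{4\delta a_k^2w_k^4}\ge\frac{\rho^2c^2\varepsilon^4}{4A^2W^4\kappa}\ge c_1\frac{b^4}{\kappa}.$$

If $\omega(t_k/\rho)\ge h_k/2$, then (14) applies because $h_k\ge\varepsilon/W\ge2b$. It gives $t_k\ge\rho b^2h_k/\kappa$, so $D_k\ge\rho^2b^4/\kappa$. ∎

**Lemma 4.** *Let $b$ be admissible for $\varepsilon$, and suppose that $G_k\ge\varepsilon$ for $0\le k\le K$. Then*

$$K\le CS,\qquad S:=\Delta\max\{1/\kappa,\ \kappa/b^4\},$$

*where $C$ depends only on $\varphi$ and $\rho$.*

**Proof.** We first show that $h_k\ge b$ for $0\le k\le K$. This holds for $h_0=G_0$. Suppose it holds for some $k<K$. By (10),

$$1/h_{k+1}\le1/\varepsilon+|m(r_{k+1})|/h_k.$$

If $h_k\ge2Mb$, the right side is at most $1/(2b)+1/(2b)$. Otherwise step $k$ is short by Lemma 3(a), and the right side is at most $(1/W+q_0)/b\le1/b$.

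Now we count the indices $k<K$. Let $\mathcal L$ be the set of long steps. Lemma 3(b) and (11) give $\sum_{k\in\mathcal L}(\xi_k/\eta)^2\le S$. Hence

$$|\mathcal L|\le S,\qquad\sum_{k\in\mathcal L}\xi_k\le S.$$

An index with $w_k\le W$ either follows a long step or has $a_k\le A$. By Lemma 3(c), there are at most $S+S/c_1$ such indices.

It remains to count the set $\mathcal P$ of short steps with $w_k>W$. Let $\Psi_k=\log\max\{w_k,qW\}$. By Lemma 1, the difference $\Psi_{k+1}-\Psi_k$ is at most $\log q$ on $\mathcal P$, at most $0$ on the other short steps, and at most $\log(2M)+\xi_k$ on $\mathcal L$. Since $w_0=1<qW$, we have $\Psi_K\ge\Psi_0$. Summation gives

$$|\mathcal P|\log(1/q)\le(1+\log(2M))S.$$

Adding the three counts proves the lemma. ∎

**Theorem 2.** *Let Assumptions A and B hold, and let $\{x_k\}$ be generated by Algorithm 1.*

*(a) If $\liminf_{t\to0}\omega(t)/t^{1/3}=0$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

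*(b) If $\lim_{t\to0}\omega(t)/t^{1/3}=0$, then $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** (a) Every $\varepsilon>0$ has an admissible $b$. By Lemma 4, $\inf_kG_k=0$. Since every $G_k$ is positive, the lower limit is zero.

(b) Fix $\varepsilon>0$. There is $b>0$ such that every number in $(0,b]$ is admissible. Consider an index $k$ with $G_k\ge\varepsilon$. If $h_k\le b$, then step $k$ is short, by Lemma 3(a) with $h_k$ in place of $b$. If $h_k>b$ and the step is long, then $D_k\ge b^4/\kappa$.

Since $D_k\to0$, these facts and Lemma 3(c) give an index $k_0$ with the following property. If $k\ge k_0$ and $G_k\ge\varepsilon$, then step $k$ is short, and $a_k\le A$ implies $w_k>W$.

Suppose that $G_l\ge4\varepsilon$ for some $l\ge k_0$. By (a), there is a first index $p>l$ with $G_p<\varepsilon$. The steps $l,\dots,p-1$ are short. For $l<k<p$ we therefore have $a_k\le A$, $w_k>W$ and $w_{k+1}\le qw_k$. Summing backwards from $p-1$,

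$$\sum_{l<k<p}\frac1{w_k}\le\frac1{W(1-q)}=\frac12.$$

A short step satisfies $G_{k+1}\ge(1-\eta/w_k)G_k$. Hence

$$G_p\ge(1-\eta)(1-\eta/2)G_l\ge\tfrac38G_l>\varepsilon,$$

a contradiction. Thus $\limsup G_k\le4\varepsilon$ for every $\varepsilon>0$. ∎

Let $k(\varepsilon)$ denote the first index with $\|g_k\|<\varepsilon$.

**Theorem 3.** *Let Assumptions A and B hold with $\omega(t)=Lt^\nu$ and $1/3<\nu\le1$. Let $0\le\theta\le1+1/\nu$. Then, for $0<\varepsilon\le1$,*

$$k(\varepsilon)\le1+C\Delta\,\varepsilon^{-E},\qquad E=\frac{(4-\theta)(1+\nu)}{3\nu-1},\tag{15}$$

*where $C$ depends only on $\varphi,\rho,\delta,\theta,L$ and $\nu$.*

**Proof.** Take $b=b_0\varepsilon^{(4-\theta)\nu/(3\nu-1)}$. The exponent is at least $1$ because $\theta\le1+1/\nu$. Moreover,

$$\omega(\tau)/b=L\big(16M^3/(\delta c^2)\big)^\nu b_0^{3\nu-1}.$$

So $b$ is admissible for a small $b_0$ independent of $\varepsilon$. Then $b^4/\kappa$ is a constant multiple of $\varepsilon^E$. Since $E\ge4-\theta$, Lemma 4 gives (15). ∎

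For $\theta=1+1/\nu$ the exponent is $(1+\nu)/\nu$, the usual exponent for steepest descent. In the Lipschitz case this choice gives more.

**Theorem 4.** *Let Assumptions A and B hold with $\omega(t)=Lt$, and let $\theta=2$. There is $C\geq1$, depending only on $\varphi,\rho,\delta$ and $L$, such that for all $k$*

$$cG_k\le\|d_k\|\le CG_k,\qquad\alpha_k\ge1/C,\qquad D_k\ge G_k^2/C.$$

*Hence $O(1+\Delta\varepsilon^{-2})$ evaluations of $f$ and $g$ suffice to reach $\|g_k\|<\varepsilon$. If also $\|g(x)\|^2\ge\sigma(f(x)-\inf f)$ on $\Omega$ for some $\sigma>0$, then $f(x_k)-\inf f$ converges to zero Q-linearly.*

**Proof.** Now $\Gamma_k=\delta a_k^2w_k^2$. By Lemma 2(a), a long step has $a_kw_k<K_0:=(2L/(\delta\eta))^{1/2}$. Such a step therefore satisfies

$$w_k\le K_0/c,\qquad\xi_k\le L\|d_k\|/h_k=La_kw_k^2\le LK_0^2/c.$$

By Lemma 1, $w_{k+1}$ is bounded by a constant after a long step, and by $\max\{w_k,W\}$ after a short one. So $\{w_k\}$ is bounded. The sequence $\{\xi_k\}$ is bounded as well, and hence so are $\{r_k\}$, $\{a_k\}$ and $\{\Gamma_k\}$. This bounds $\|d_k\|/G_k=a_kw_k$.

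If $\alpha_k<1$, Lemma 2(b) gives $\alpha_k\ge\rho/(a_kw_k^2(\Gamma_k+L))$. Thus each line search makes a bounded number of trials. Finally, $D_k\ge\delta c^4\alpha_k^2G_k^2$, and the remaining assertions follow from this inequality. ∎

## 4. Counterexamples and Lower Bounds

This section concerns Li's method, with arbitrary $\rho,\delta\in(0,1)$. Superscripts $(1)$ and $(2)$ denote coordinates in $R^2$.

The proof in [10] passes from an upper bound on $\beta_k$, its inequality (15), to a bound on $|\beta_k|$, its inequality (16). That step is not valid, because $\beta_k$ is negative and need not be small after a tiny step. The next theorem shows that the gap cannot be closed when $\mu\le1/2$. We make no attempt to optimize the constants.

**Theorem 5.** *Let $1/4<\mu\le1/2$. There are a strictly convex quadratic on $R^2$ and a nonempty open set of starting points from which Li's method converges to a nonstationary point, with $\|g_k\|\ge0.48$ for all $k\geq1$.*

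**Proof.** Let $\pi_k=1-r_{k+1}=y_k^Tu_k/h_k$, and suppose that $0\le\pi_k\le1/2$. For $r=r_{k+1}$,

$$|m(r)|=\frac{1-\mu r}{1-r+\mu r^2}\ge\frac{1+\pi_k}{1+\pi_k^2}=:\tilde m,\qquad\tilde mr\le1.$$

Replacing $|m|$ by $\tilde m$ in (10) gives $h_{k+1}\le h_k/\tilde m$. Since $1-1/\tilde m\ge\pi_k/3$,

$$h_k-h_{k+1}\ge y_k^Tu_k/3\qquad\text{if }0\le\pi_k\le1/2.\tag{16}$$

Take $f(x)=\frac12x^TQx$, where $Q=\operatorname{diag}(\sigma,N^2)$, $\sigma=10^{-5}\exp(-120)$ and $N$ is large. Choose $x_0$ so that $g_0=(1/2,\,1/(3N))^T$.

As $N\to\infty$, we have $G_0\to1/2$ and $g_0^TQg_0/G_0^2\to\sigma+4/9<1/2$. The unit step thus decreases $f$ by more than $\frac34G_0^2>\delta G_0^4$. So $\alpha_0=1$, $\pi_0=g_0^TQg_0/G_0^2$ and $g_1=g_0-Qg_0$. With (16), we obtain for large $N$

$$h_1<0.43,\qquad g_1^{(1)}>0.49,\qquad N/4<G_1<N.\tag{17}$$

The acceptance of the unit step and (17) persist in a neighborhood of $x_0$, and the rest of the proof uses nothing else about $x_0$.

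We prove by induction that, for $j\ge1$,

$$h_j\le0.43,\qquad g_j^{(1)}\ge0.48,\qquad|\log(G_j/G_1)|\le60.\tag{18}$$

Assume (18) for $1\le j\le k$, and fix such a $j$. Convexity and (11) give $\Gamma_jt_j\le h_j$. Also $\Gamma_j\ge\delta c^2G_j^4$, because $h_j<1$. Hence

$$0\le\pi_j\le\xi_j\le\frac{N^2t_j}{h_j}\le\frac{N^2}{\delta c^2G_j^4}\le\frac12,$$

provided $N$ exceeds a constant depending only on $\delta$ and $\mu$. So (16) applies and gives

$$t_j\,u_j^TQu_j\le3(h_j-h_{j+1}).$$

In particular $h_{j+1}\le h_j$.

Resolving $g_j$ along $u_j$ and its orthogonal direction shows that $g_j^{(1)}\le h_j+G_j|u_j^{(2)}|$. Thus $|u_j^{(2)}|\ge1/(20G_j)$, and

$$u_j^TQu_j\ge\frac{N^2}{400G_j^2},\qquad\|Qu_j\|\le N(u_j^TQu_j)^{1/2}\le20G_j\,u_j^TQu_j.$$

It follows that

$$\|y_j\|\le60G_j(h_j-h_{j+1}),\qquad t_j\le1200\exp(120)(h_j-h_{j+1}).$$

Since $\|y_j\|/G_j\le\xi_j\le1/2$, summing over $j$ gives

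$$\Big|\log\frac{G_{k+1}}{G_1}\Big|\le2\sum_{j=1}^k\frac{\|y_j\|}{G_j}\le120h_1<60,\qquad\sum_{j=1}^kt_j\le600\exp(120).$$

Finally, $|g_{k+1}^{(1)}-g_1^{(1)}|\le\sigma\sum_{j=1}^k t_j<0.01$. This proves (18) for $k+1$.

Hence $\sum t_j<\infty$, and the iterates converge to a point where $g^{(1)}\ge0.48$. ∎

For $\mu>1/2$ we prescribe the iterates and then build a function through them, a technique used for other methods by Cartis, Gould and Toint [18]. Here the data must also satisfy the recursion (4), and every larger trial step must be rejected.

**Lemma 5.** *Let $1/2<\mu<1$. There are constants $\Lambda>1$, $z_0,\gamma_0\in(0,1]$ and $C\geq1$, depending only on $\mu,\rho,\delta$, with the following property.*

*Let $J,K$ be positive integers and $1/3\le\nu\le1$, or let $J=K=\infty$ and $\nu=1/3$. Let $\gamma=\gamma_0\rho^i$ for an integer $i\ge0$, and put $z_k=z_0\Lambda^{-\min\{k,J\}}$. Then there are a coercive $f\in C^1(R^2)$ and a point $x_0$ such that:*

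*(i) $g$ is $\nu$-Hölder continuous on $R^2$ with constant at most $C(1+\gamma^{1+\nu}\sup_kz_k^{1-3\nu})$;*

*(ii) $\Delta\le C(1+\sum_{k<K}z_k^4)$;*

*(iii) Li's method gives $\|g_k\|\ge\gamma/C$ for every integer $0\le k\le K$.*

**Proof.** *Part 1: directions.* Let $F(x)=1-x(1-x)/\mu$. Then $F(\mu)=\mu$ and $F'(\mu)=2-1/\mu\in(0,1)$. We can therefore fix $0<\varrho'<\varrho<\mu/2$ and a large integer $N$ such that $\Lambda=\rho^{-1/(4N)}$ satisfies $\Lambda^2\le2$ and

$$|F(BE)-\mu|\le\varrho'\qquad\text{whenever }|E-\mu|\le\varrho,\ \ 1\le B\le\Lambda^2.\tag{19}$$

Let $\lambda=\rho/1000$. Put $s_k=z_k$ for even $k$ and $s_k=\lambda z_k$ for odd $k$. With $e=(1,0)^T$, define

$$\hat d_k=\frac{(s_k,\,(-1)^k)^T}{s_k+s_{k-1}},\qquad p_k=e^T\hat d_k\qquad(k\ge1).$$

Then $z_k\le s_k+s_{k-1}\le3z_k$ and $\lambda/3\le p_k<1$. For $k\ge2$,

$$\hat d_k=e-B_k\hat d_{k-1},\qquad B_k=\frac{s_{k-1}+s_{k-2}}{s_k+s_{k-1}}\in[1,\Lambda^2].\tag{20}$$

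*Part 2: gradients.* We construct $\hat d_0$ and vectors $\hat g_k$ from which (2) and (4) produce exactly the directions $\hat d_k$. For $k\ge1$ they will satisfy

$$\|\hat g_k+e\|=O(z_k),\qquad|E_k-\mu|\le\varrho,\qquad\text{where }E_k=-\hat g_k^T\hat d_k.\tag{21}$$

In this part the $O$-constants depend only on $\mu$, and $z_0$ is taken small.

By the intermediate value theorem, the equation $p_1+v/(s_1+s_0)=\mu(1+v^2)$ has a root with $|v|\le2(s_1+s_0)$. Put $\hat g_1=(-1,v)^T$. Then $E_1=\mu\|\hat g_1\|^2$, so (21) holds for $k=1$. Define

$$V=-\frac{\hat d_1+\hat g_1}{\mu\|\hat g_1\|^2},\qquad\hat d_0=-\hat g_0=\frac V{\|V\|^2}.$$

Then $r_1=-\hat g_1^TV=(1-\mu)/\mu$ and $\varphi(r_1)=-\mu$. So $\beta_1\hat d_0=-\mu\|\hat g_1\|^2V=\hat d_1+\hat g_1$, as required. Also $p_0:=e^T\hat d_0>0$, because $p_1<1$. These initial data do not depend on $J$, $K$ or $\gamma$.

Let $k\ge2$, and assume (21) for $k-1$. Put $\hat r=(1-B_kE_{k-1})/\mu$. For $|r-\hat r|\le1$, define

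$$\psi(r)=\frac{p_{k-1}-rE_{k-1}}{\|\hat d_{k-1}\|^2},\qquad\hat g(r)=-e+\psi(r)\hat d_{k-1}.$$

Then $\hat g(r)^T\hat d_{k-1}=-rE_{k-1}$, and

$$\psi(r)=O(z_k^2),\qquad\|\hat g(r)+e\|=O(z_k),\qquad\|\hat g(r)\|^2=1+O(z_k^2).$$

With $\hat g(r)$ as the new gradient, (4) gives $\beta(r)=(\mu r-1)\|\hat g(r)\|^2/E_{k-1}$. The new direction is $e+(\beta(r)-\psi(r))\hat d_{k-1}$. By (20), it equals $\hat d_k$ when the continuous function

$$\beta(r)-\psi(r)+B_k=\mu(r-\hat r)/E_{k-1}+O(z_k^2)$$

vanishes. For small $z_0$ this function has a root $r_k=\hat r+O(z_k^2)$. Put $\hat g_k=\hat g(r_k)$. By (9),

$$E_k=a(r_k)\|\hat g_k\|^2=F(B_kE_{k-1})+O(z_k^2).$$

Now (19) gives (21) for $k$, if $z_0$ is small enough independently of $k$.

Fix such a $z_0$, also requiring $\|\hat g_k\|\ge1/2$ for $k\ge1$ and $2|\log_\rho(1+z_0^2)|\le1/(16N)$. From now on, all constants, including those implied by $\asymp$, depend only on $\mu,\rho,\delta$.

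*Part 3: step sizes.* For $k\ge1$ let

$$\bar\alpha_k=\frac{p_k}{\delta\gamma^2\|\hat d_k\|^4}=\frac{s_k(s_k+s_{k-1})^3}{\delta\gamma^2(1+s_k^2)^2}\asymp\frac{z_k^4}{\gamma^2}.$$

The ratio $s_k(s_k+s_{k-1})^3/z_k^4$ takes one of four values, determined by the parity of $k$ and by whether $k\le J$. Also $z_k^4=z_0^4\rho^{\min\{k,J\}/N}$. Hence the numbers $\log_\rho(s_k(s_k+s_{k-1})^3/\delta)$ lie, modulo $1$, in a set of at most $4N$ points independent of $J$.

Choose $\gamma_0\in[\rho,1]$ so that subtracting $\log_\rho\gamma_0^2$ puts all these points at distance at least $1/(8N)$ from the integers. Then every $\log_\rho\bar\alpha_k$ is at distance at least $1/(16N)$ from the integers. So there is $c_2>0$ with

$$|\rho^j/\bar\alpha_k-1|\ge c_2\qquad(j\ge0,\ k\ge1).\tag{22}$$

Let $\alpha_0=1$. For $k\ge1$, let $\alpha_k$ be the largest $\rho^j$, $j\ge0$, not exceeding $\bar\alpha_k$. Then $\alpha_k\asymp\min\{1,z_k^4/\gamma^2\}$. Define $x_0=0$ and $x_{k+1}=x_k+\alpha_k\gamma\hat d_k$.

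*Part 4: separation.* Let $\bar R_0=\gamma$ and $\bar R_k=\min\{\gamma,z_k^3/\gamma\}$ for $k\geq1$. This sequence is nonincreasing. We claim that, for some $c_3>0$,

$$\|x_j-x_k\|\ge c_3\bar R_k\qquad(j>k).\tag{23}$$

The first coordinates increase with $k$, by $\gamma\alpha_kp_k$ at step $k$. This proves (23) for $k=0$. It also proves (23) if $\bar\alpha_l>1$ for some $l\ge k$, since then $z_k\ge z_l$ gives $\alpha_k\asymp1$.

Otherwise $\rho\bar\alpha_l\le\alpha_l\le\bar\alpha_l$ for all $l\ge k$. At step $l$ the second coordinate changes by $(-1)^l\ell_l$, where $\ell_l=\gamma\alpha_l/(s_l+s_{l-1})$. We have

$$\rho s_lz_l^2/4\le\delta\gamma\ell_l\le9s_lz_l^2\qquad(l\ge k).$$

Among the steps from $k$ on, the ratio of an odd-indexed $\ell_l$ to either even-indexed neighbor is therefore at most $288\lambda/\rho<1/3$.

It follows that, for even $l\ge k$, every later point has second coordinate at least $x_l^{(2)}+\frac23\ell_l$. For odd $k$, the point $x_{k+1}$ has second coordinate $x_k^{(2)}-\ell_k$. The subsequent points have second coordinate at least $x_k^{(2)}-\ell_k+\frac23\ell_{k+1}\ge x_k^{(2)}+\ell_k$. In both cases $\|x_j-x_k\|\ge\frac23\ell_k\asymp z_k^3/\gamma$. This proves (23).

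*Part 5: the function.* Let $R_k=\zeta\bar R_k$ with $0<\zeta<c_3/2$. By (23), the balls with centers $x_k$ and radii $R_k$ are disjoint. Fix a smooth function $\chi:R^2\to[0,1]$, supported in the open unit ball and equal to $1$ near the origin. Define

$$U_k(x)=\big[H_k+\gamma(\hat g_k+e)^T(x-x_k)\big]\,\chi\big((x-x_k)/R_k\big),$$

where $H_k=\gamma\|\hat g_k+e\|R_k$ for $k\ge1$, and $H_0=C_0\gamma^2$. By (21), for $k\ge1$ both $H_k$ and $H_{k+1}$ are $O(\zeta\min\{\gamma^2,z_k^4\})$. We fix $\zeta$ so small that

$$\max\{H_k,H_{k+1}\}<c_2\gamma^2\alpha_kp_k\qquad(k\ge1).\tag{24}$$

We then fix $C_0$ so large that $U_0\ge0$ and $H_0-H_1\ge\delta\gamma^4\|\hat d_0\|^4$. Every $U_k$ is nonnegative.

Let $Z$ be the closed convex hull of the points $x_k$ with $k\le K$. It is compact, because $\|x_{k+1}-x_k\|=O(z_k^3/\gamma)$ for $k\geq1$, which is summable when $J=\infty$. Set

$$U(x)=\sum_{k\le K}U_k(x)+\operatorname{dist}(x,Z)^{1+\nu},\qquad f(x)=-\gamma e^Tx+U(x).$$

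We have $\|\nabla U_k\|=O(\gamma z_k)$ and $\|\nabla^2U_k\|=O(\gamma z_k/R_k)$. So the series converges in $C^1$ when $K=\infty$, and $\nabla U_k$ has $\nu$-Hölder constant

$$O(\gamma z_kR_k^{-\nu})=O(1+\gamma^{1+\nu}z_k^{1-3\nu}).$$

The supports are disjoint, so the Hölder constant of the gradient of the sum is at most twice the supremum of these constants.

The distance term has gradient $(1+\nu)\|n\|^{\nu-1}n$, where $n=x-P_Z(x)$ and $P_Z$ is the projection onto $Z$. The map $x\mapsto n$ is nonexpansive, so this gradient is $\nu$-Hölder continuous with an absolute constant. This proves (i).

Next,

$$f(x)\ge-\gamma^2\sum_{k<K}\alpha_kp_k-\operatorname{dist}(x,Z)+\operatorname{dist}(x,Z)^{1+\nu}.$$

Since $\gamma^2\alpha_kp_k=O(z_k^4)$ and $f(x_0)=H_0$, this proves coercivity and (ii).

It remains to check that the method follows the prescribed path. We have $g(x_k)=\gamma\hat g_k$, and (4) is invariant under a common scaling of gradients and directions. Thus $d_k=\gamma\hat d_k$ as long as the step sizes agree.

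The unit step is accepted at $k=0$ by the choice of $C_0$. For $1\le k<K$,

$$f(x_k)-f(x_k+\alpha d_k)-\delta\alpha^2\|d_k\|^4=\alpha\gamma^2p_k\Big(1-\frac\alpha{\bar\alpha_k}\Big)+H_k-U(x_k+\alpha d_k).$$

At $\alpha=\alpha_k$ we have $U(x_{k+1})=H_{k+1}$, so this expression is positive by (22) and (24). At any larger trial step $\rho^j$ we have $\rho^j>\bar\alpha_k$, so it is negative by (22), (24) and $U\ge0$. The line search therefore returns $\alpha_k$, and (iii) follows. ∎

**Theorem 6.** *Let $1/2<\mu<1$.*

*(a) There is a coercive function on $R^2$, with a $1/3$-Hölder continuous gradient, on which Li's method has $\inf_k\|g_k\|>0$ from some starting point.*

*(b) Let $1/3<\nu\le1$. There are $L,\Delta_0,c_4>0$, depending only on $\mu,\rho,\delta,\nu$, with the following property. For every small $\varepsilon>0$ there are a coercive function on $R^2$, whose gradient is $\nu$-Hölder continuous with constant $L$, and a starting point with $\Delta\le\Delta_0$, for which Li's method has*

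$$k(\varepsilon)\ge c_4\,\varepsilon^{-4(1+\nu)/(3\nu-1)}.$$

**Proof.** For (a), apply Lemma 5 with $J=K=\infty$ and $\gamma=\gamma_0$.

For (b), choose $\gamma=\gamma_0\rho^i$ with $C\varepsilon<\gamma\le C\varepsilon/\rho$. Let $J$ be the least positive integer with $z_0\Lambda^{-J}\le\gamma^{(1+\nu)/(3\nu-1)}$, and let $K=\lceil z_J^{-4}\rceil$. For small $\varepsilon$ we have $z_J\asymp\gamma^{(1+\nu)/(3\nu-1)}$, so the bound in (i) is independent of $\varepsilon$. The same is true of (ii), because

$$\sum_{k<K}z_k^4\le\frac{z_0^4}{1-\Lambda^{-4}}+Kz_J^4.$$

By (iii), $k(\varepsilon)>K$, which is the required bound. ∎

Thus the exponent in Theorem 3 is exact for Li's method. We can now state the complete answer to the convergence question.

**Theorem 7.** *Let $1/4<\mu<1$ and $\rho,\delta\in(0,1)$, and let $\omega_0$ be a modulus. The following statements are equivalent.*

*(a) For every $n$, $f$ and $x_0$ satisfying Assumption A with a constant multiple of $\omega_0$, Li's method either stops at a stationary point or gives $\liminf\|g_k\|=0$.*

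*(b) $\mu>1/2$ and $\liminf_{t\to0}\omega_0(t)/t^{1/3}=0$.*

*The equivalence remains true if (a) is restricted to $n=2$ and bounded level sets.*

**Proof.** Theorem 2(a) shows that (b) implies (a).

Suppose that $\mu\le1/2$. By concavity, $t$ is at most a constant multiple of $\omega_0(t)$ on any bounded interval. So the quadratic of Theorem 5 violates (a).

Suppose that $\mu>1/2$ and the lower limit in (b) is positive. Then $t^{1/3}$ is at most a constant multiple of $\omega_0(t)$ on any bounded interval. So the function of Theorem 6(a) violates (a).

Both examples have $n=2$ and bounded level sets. ∎

## 5. Conclusion

For functions that are bounded below and have a $\nu$-Hölder continuous gradient, Li's method is guaranteed to converge exactly when $\mu>1/2$ and $\nu>1/3$. In that range the whole gradient sequence tends to zero, and the worst-case complexity exponent is $4(1+\nu)/(3\nu-1)$. For Lipschitz gradients and $\mu>1/2$, rescaling the line search lowers this exponent from $4$ to the optimal value $2$, without changing the formula for the direction.

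The upper bounds hold for every formula (6) satisfying (7) and Assumption B. The counterexamples and lower bounds are proved only for (4) and (5). We do not know whether the exponent $1/3$ is also sharp for $\varphi(r)=\mu r+1$.
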